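# A short proof of the running time bound for Fourier branch-and-bound on quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor's branch-and-bound algorithm for the quadratic assignment problem bounds each branch by trace norms of Fourier matrices on the symmetric group. His main theorem states that on $n\times n$ instances with zero diagonals it takes $O((1+c)n^3)$ time, where $c$ is the number of recursive calls.

We prove this without fast Fourier transforms or the branching rule. The transform at each node is read off in $O(n^2)$ operations by removing row and column sums, and the children of a node are bounded together because their matrices are low rank modifications of a single matrix. Time is counted in real arithmetic operations, with $O(n^2)$ charged for finding the zeros of a polynomial of degree at most $n$.

## 1 Introduction

Let $A,A'\in\mathbb R^{n\times n}$ have zero diagonals. The **quadratic assignment problem** (QAP) asks for a permutation $\sigma\in\mathbb S_n$ maximizing

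$$f(\sigma)=\sum_{i,j=1}^n A_{\sigma(i),\sigma(j)}A'_{i,j}=\langle A,P_\sigma A'P_\sigma^\top\rangle, \tag{1.1}$$

where $P_\sigma e_j=e_{\sigma(j)}$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm (the sum of the singular values), and $\mathbf 1$ for the all-ones vector.

Kondor's algorithm [10] fixes $\sigma(n),\sigma(n-1),\dots$ in turn, so each node of its search tree carries a function $g\colon\mathbb S_k\to\mathbb R$. It bounds $\max g$ from above by

$$B(\widehat g)=\frac1{k!}\sum_{\lambda\vdash k}d_\lambda\|\widehat g(\lambda)\|_1,\qquad \widehat g(\lambda)=\sum_{\tau\in\mathbb S_k}g(\tau)\rho_\lambda(\tau). \tag{1.2}$$

Here the $\rho_\lambda$ are the irreducible representations of $\mathbb S_k$ by real orthogonal matrices, and $d_\lambda$ are their dimensions. The main result of [10], Theorem 6.1 there, is that the running time is $O((1+c)n^3)$, where $c$ counts recursive calls.

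Our starting point is that $B$ does not depend on the orthonormal bases in which the $\rho_\lambda$ are written. We can therefore let $\mathbb S_k$ act on ordinary vectors and matrices by permuting indices. After row and column sums are removed, the objective function is already displayed as its own Fourier series, and branching amounts to deleting a row and a column.

Arithmetic operations, square roots and comparisons of reals have unit cost. Any method for singular values also needs an approximation step, whose precision [10] suppresses. For us this step is a **root finding**, the determination of the zeros of a monic polynomial of degree at most $n$. We likewise suppress its precision and charge $O(n^2)$ for it. The charge is justified by a theorem of Neff and Reif [14]: for degree $m$ and coefficients bounded by $2^b$, all zeros can be found to within $2^{-b}$ in $O(m\log^5m\,\log(m+b))$ arithmetic operations. This is $O(n^2)$ for any $b$ polynomial in $n$. All our other steps are exact.

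**Related work.** Rockmore et al. [15] observed that $f$ has only four Fourier components. The algorithm, the bound (1.2), and the fact that two components have rank at most one are due to Kondor [10]. The later accounts that we know [3, 16, 17] follow his derivation through graph functions on $\mathbb S_n$.

Our ingredients are classical. The decomposition of Section 2 was applied to the QAP by Barvinok and Stephen [1], whose work is the closest to our approach. Moving row and column constants into a linear term is the usual "reduction" of a QAP [5], and splitting off the all-ones direction is from Hadley, Rendl and Wolkowicz [9]. The description of subproblems goes back to Gilmore [7] and Lawler [12]. The determinant identity of Section 5 is standard for modified eigenvalue problems [8]. Our contribution is to show that these tools compute exactly Kondor's transforms and bounds within the stated time.

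## 2 Sum matrices and their complement

Let $k\ge4$. The group $\mathbb S_k$ acts on $\mathbb R^k=\mathbb R\mathbf 1\oplus\mathcal V$, where $\mathcal V=\mathbf 1^\perp$. It also acts by $Z\mapsto P_\tau ZP_\tau^\top$ on the space $\mathcal Z$ of $k\times k$ matrices with zero diagonal.

The **sum matrix** $D(u,v)\in\mathcal Z$ has off-diagonal entries $u_a+v_b$. Let $\mathcal D$ be the space of sum matrices. Since

$$\langle D(u,v),Z\rangle=u^\top Z\mathbf 1+v^\top Z^\top\mathbf 1\qquad(Z\in\mathcal Z), \tag{2.3}$$

the orthogonal complement of $\mathcal D$ consists of the matrices with zero row and column sums. Splitting these into symmetric and antisymmetric parts gives an orthogonal decomposition into invariant subspaces,

$$\mathcal Z=\mathcal D\oplus\mathcal W^+\oplus\mathcal W^-,\qquad \mathcal W^\pm=\{Z\in\mathcal Z: Z^\top=\pm Z,\ Z\mathbf 1=0\}.$$

The corresponding splitting $X=D(u,v)+X_++X_-$ of $X\in\mathcal Z$ takes $O(k^2)$ operations. Indeed, put $r=X\mathbf 1$, $s=X^\top\mathbf 1$, $\theta=\mathbf 1^\top X\mathbf 1/(2k-2)$, and

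$$u=\frac{(k-1)r+s-k\theta\mathbf 1}{k(k-2)},\qquad v=\frac{r+(k-1)s-k\theta\mathbf 1}{k(k-2)}.$$

Then $\mathbf 1^\top u=\mathbf 1^\top v=\theta$. So $D(u,v)$ has row sums $(k-1)u-v+\theta\mathbf 1=r$, and likewise column sums $s$. Hence $X_\pm$ are the symmetric and antisymmetric parts of $X-D(u,v)$.

**Proposition 2.1** (classical, cf. [1])**.** *For $k\ge4$, the representations $\mathbb R\mathbf 1$, $\mathcal V$, $\mathcal W^+$, $\mathcal W^-$ are pairwise inequivalent and irreducible over $\mathbb C$.*

*Proof.* Call their characters $\chi_0,\chi_1,\chi_+,\chi_-$. None is zero, since $(e_1-e_2)(e_3-e_4)^\top$ lies in $\mathcal W^+\oplus\mathcal W^-$ but in neither summand. The equivariant map $(u,v)\mapsto D(u,v)$ has kernel $\mathbb R(\mathbf 1,-\mathbf 1)$, so $\mathcal Z$ has character $\chi=\chi_0+2\chi_1+\chi_++\chi_-$.

Now $\mathcal Z$ is the permutation representation on ordered pairs of distinct indices. By Burnside's lemma, $\langle\chi,\chi\rangle$ counts the orbits on pairs of such pairs. There are seven: one with no common index, four with one, and two with two. Inner products of characters are nonnegative integers, so $7=1+4+1+1$ forces the four characters to be orthonormal. ■

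The usual labels of these representations are $(k)$, $(k-1,1)$, $(k-2,2)$ and $(k-2,1,1)$.

## 3 Reading off the Fourier transform

We say that $g\colon\mathbb S_k\to\mathbb R$ has **data** $(\gamma,L,X,Y)$ if $X$ and $Y$ have zero diagonals and

$$g(\tau)=\gamma+\langle L,P_\tau\rangle+\langle X,P_\tau YP_\tau^\top\rangle. \tag{3.4}$$

Thus $f$ has data $(0,0,A,A')$. For $k\ge4$, split $X=D(u,v)+X_++X_-$ as above, let $H=I-\mathbf 1\mathbf 1^\top/k$, and set

$$N=L+u(Y\mathbf 1)^\top+v(Y^\top\mathbf 1)^\top,\qquad \mu=\gamma+\mathbf 1^\top N\mathbf 1/k,\qquad M=HNH. \tag{3.5}$$

To form $M$ from $N$, subtract the column means and then the row means. Hence $\mu$, $M$, $X_\pm$ and $Y_\pm$ cost $O(k^2)$ operations. We write $X\otimes Y$ for the operator $Z\mapsto\langle Y,Z\rangle X$. As in [10], such a dyadic operator is stored as its two factors.

**Proposition 3.1.** *Let $k\ge4$ and let $g$ have data $(\gamma,L,X,Y)$. On $\mathbb R\mathbf 1$, $\mathcal V$, $\mathcal W^+$, $\mathcal W^-$ the operator $\frac{d_\lambda}{k!}\widehat g(\lambda)$ equals*

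$$\mu,\qquad M,\qquad X_+\otimes Y_+,\qquad X_-\otimes Y_-,$$

*respectively, and all other components vanish. Consequently,*

$$B(\widehat g)=|\mu|+\|M\|_1+\|X_+\|\,\|Y_+\|+\|X_-\|\,\|Y_-\|. \tag{3.6}$$

*Proof.* Write $P=P_\tau$. By (2.3),

$$\langle D(u,v),PYP^\top\rangle=u^\top PY\mathbf 1+v^\top PY^\top\mathbf 1=\langle N-L,P\rangle.$$

Also $P=\mathbf 1\mathbf 1^\top/k+HPH$. Since $\mathcal D,\mathcal W^+,\mathcal W^-$ are orthogonal and invariant, (3.4) becomes

$$g(\tau)=\mu+\langle M,P\rangle+\langle X_+,PY_+P^\top\rangle+\langle X_-,PY_-P^\top\rangle.$$

By Proposition 2.1 this reads $g(\tau)=\sum_\lambda\langle C_\lambda,\rho_\lambda(\tau)\rangle$, where the $C_\lambda$ are the four listed operators and the $\rho_\lambda$ are distinct irreducibles. Schur's orthogonality relations,

$$\sum_\tau\rho_\lambda(\tau)_{ab}\,\rho_{\lambda'}(\tau)_{a'b'}=\frac{k!}{d_\lambda}\,\delta_{\lambda\lambda'}\delta_{aa'}\delta_{bb'},$$

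give $\widehat g(\lambda)=(k!/d_\lambda)C_\lambda$ for these four $\lambda$, and zero for the others. Finally, $\|X_\pm\otimes Y_\pm\|_1=\|X_\pm\|\,\|Y_\pm\|$. ■

For $k\le3$, both $\widehat g$ and $B(\widehat g)$ are computed directly from (1.2) and (3.4), a problem of constant size.

## 4 Descending the tree of cosets

Let $[\![i,k]\!]$ be the permutation that sends $k$ to $i$ and is increasing on $\{1,\dots,k-1\}$. The **children** of $g$ are the functions $g_i(\tau)=g([\![i,k]\!]\tau)$ on $\mathbb S_{k-1}$, for $i=1,\dots,k$. Figure 1 restates the algorithm, with $e$ denoting the identity.

```
find_max(A, A'):
    σ ← best_leaf(f, n, f(e))
    return σ if σ ≠ ∅, otherwise e

best_leaf(g, k, best):
    if k = 1: return e if g(e) > best, otherwise ∅
    compute ĝ_i and B(ĝ_i) for i = 1, ..., k
    σ ← ∅
    for each i, in order of decreasing B(ĝ_i):
        if B(ĝ_i) ≤ best: return σ
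        τ ← best_leaf(g_i, k−1, best)
        if τ ≠ ∅: σ ← [[i,k]] τ;  best ← g(σ)
    return σ
```

Figure 1: Algorithm 1 of [10]. We read $[\![s_j,k]\!]$ for $[\![j,k]\!]$ in the original listing, and $k!$ for $n!$ in Corollary 5.1 there. Neither correction affects the cost of a call.

**Proposition 4.1.** *Let $k\ge 2$ and let $g$ have data $(\gamma,L,X,Y)$. Then $g_i$ has data $(\gamma+L_{ik},L_i,X_i,Y_i)$, computable in $O(k^2)$ operations. Here $X_i$ is $X$ without row and column $i$, $Y_i$ is $Y$ without row and column $k$, and $L_i$ is*

$$L+(Xe_i)(Ye_k)^\top+(X^\top e_i)(Y^\top e_k)^\top \tag{4.7}$$

*without row $i$ and column $k$.*

*Proof.* If $\sigma(k)=i$, separating the terms that involve the index $k$ gives

$$g(\sigma)=\gamma+L_{ik}+\sum_{a<k}\big(L_{\sigma(a),a}+X_{\sigma(a),i}Y_{ak}+X_{i,\sigma(a)}Y_{ka}\big)+\sum_{a,b<k}X_{\sigma(a),\sigma(b)}Y_{ab}.$$

For $\sigma=[\![i,k]\!]\tau$ and $a<k$, the index $\sigma(a)$ is the $\tau(a)$-th element of $\{1,\dots,k\}\setminus\{i\}$. ■

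## 5 Bounding all children together

With one singular value decomposition for $\|M\|_1$, Propositions 3.1 and 4.1 already give $O(n^3)$ time for each node that is bounded. However, a call bounds all $k$ children, including those that are pruned and so do not count towards $c$. To spend only $O(n^3)$ per call, the children must share their work.

**Proposition 5.1.** *After $O(k^3)$ operations of preprocessing on $L\in\mathbb R^{k\times k}$, the trace norm of $R=L+EF^\top$, for any given $E,F$ with $O(1)$ columns, takes $O(k^2)$ operations and one root finding.*

*Proof.* The preprocessing is the Householder reduction $Q^\top L^\top LQ=T$, with $Q$ orthogonal and $T$ tridiagonal. Given $E$ and $F$, form

$$U=Q^\top[\,L^\top E,\ F\,],\qquad V=Q^\top[\,F,\ R^\top E\,]$$

in $O(k^2)$ operations. Then $Q^\top R^\top RQ=T+UV^\top$, so for $z>0$,

$$\det(zI+R^\top R)=\det(zI+T)\,\det\big(I+V^\top(zI+T)^{-1}U\big).$$

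The matrix $zI+T$ is tridiagonal and positive definite, and the last determinant has constant size. Gaussian elimination therefore evaluates the right side in $O(k)$ operations. Evaluating at $z=1,\dots,k+1$ and interpolating gives the polynomial on the left in $O(k^2)$ operations. If its zeros, with multiplicity, are $z_1,\dots,z_k$, then $\|R\|_1=\sum_j\sqrt{-z_j}$. ■

**Corollary 5.1.** *From the data of $g\colon\mathbb S_k\to\mathbb R$, the data, transforms and bounds of all $k$ children can be computed with $O(k^3)$ operations and $O(k)$ root findings.*

*Proof.* We may assume $k\ge5$. By Propositions 4.1 and 3.1, each child $g_i$ costs $O(k^2)$ operations, apart from the trace norm of its matrix $M_i$ in (3.6). Insert a zero row at position $i$ and a zero column at position $k$ into $M_i$. This preserves the trace norm, and the padded matrix arises from $L$ in four steps:

1. add the two outer products in (4.7);
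2. clear row $i$ and then column $k$;
3. add the child's two outer products in (3.5), padded with zeros;
4. subtract the column means and then the row means within the remaining block.

Each step adds two outer products, whose factors take $O(k^2)$ operations to compute. So the padded matrix is $L+E_iF_i^\top$, where $E_i$ and $F_i$ have eight columns. Apply Proposition 5.1, preprocessing $L$ once for all $i$. ■

## 6 Running time

**Theorem 6.1.** *Let $A,A'\in\mathbb R^{n\times n}$ have zero diagonals. In the cost model of Section 1, Algorithm 1 can be carried out in $O((1+c)n^3)$ time, where $c$ is the number of calls to* `best_leaf`.

*Proof.* Pass each function to `best_leaf` with its data, starting from $(0,0,A,A')$. Computing $\widehat f$ and $f(e)$ takes $O(n^2)$ operations. A call at level $k$ obtains the transforms and bounds of its children in $O(n^3)$ time, by Corollary 5.1. Its remaining work, excluding recursive calls, is to sort $k$ numbers and to perform at most $k$ compositions of permutations and $k$ evaluations of (3.4). This takes $O(k^3)$ operations. Summing over the calls proves the theorem. ■

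The bounds are those of [10], so the search and the number $c$ are the same as there. The algorithm never needs the transforms in a particular basis. Even so, Appendix A writes each one in Young's orthogonal representation, the basis used in [10], in a further $O(k^2)$ operations. The theorem therefore also holds if that format is required.

## 7 Comparison to the original proof

**7.1 What is removed.** To obtain the transform at the root, [10] lifts $A$ and $A'$ to functions on $\mathbb S_n$, imports the support of their transforms from [11], applies the convolution theorem, and invokes Maslen's FFT [13]. To pass to a child, it inverts a step of Clausen's FFT [2] using the branching rule, proves by induction that the dyadic structure survives, and counts sparse products in Young's orthogonal representation.

Here Proposition 3.1 treats all nodes at once, using only orthogonality relations, and Proposition 4.1 is a regrouping of a sum. Both steps cost $O(k^2)$ operations, compared with $O(k^3)$ in [10].

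**7.2 What is added.** The estimates in [10] are $O(k^3)$ for each child. Summed directly, they give $O(n^3)$ per bounded node, but only $O(n^4)$ per call. Sections 2–4 alone recover that conclusion, with the same $O(k^3)$ charge for a singular value decomposition. Section 5 supplies the further step needed for the theorem as stated, with $c$ counting calls.

**7.3 Scope.** The theorem concerns the trace norm bound (1.2). We make no claim about the cost per call of the variant in [10] that solves a linear assignment problem at each node. Nor do we claim numerical stability. In floating point, the interpolation in Proposition 5.1 would be better replaced by Givens rotations, as in [6].

## 8 Conclusions

At every node with at least four unassigned indices, the Fourier transform of the QAP objective consists of its mean, a doubly centered linear term, and two dyads formed from the reduced input matrices. This gives the closed form (3.6) for Kondor's bound and reduces the running time analysis to elementary linear algebra.

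## References

[1] A. Barvinok and T. Stephen. The distribution of values in the quadratic assignment problem. *Math. Oper. Res.*, 28:64–91, 2003. arXiv:math/0104229.

[2] M. Clausen. Fast generalized Fourier transforms. *Theor. Comput. Sci.*, 67:55–63, 1989.

[3] A. Elorza, L. Hernando and J. A. Lozano. Taxonomization of combinatorial optimization problems in Fourier space. arXiv:1905.10852, 2019.

[4] Y. Filmus. Orthogonal basis for functions over a slice of the Boolean hypercube. arXiv:1406.0142, 2014.

[5] G. Finke, R. E. Burkard and F. Rendl. Quadratic assignment problems. *Ann. Discrete Math.*, 31:61–82, 1987.

[6] L. Gemignani and L. Robol. Fast Hessenberg reduction of some rank structured matrices. arXiv:1612.04196, 2016.

[7] P. C. Gilmore. Optimal and suboptimal algorithms for the quadratic assignment problem. *J. Soc. Indust. Appl. Math.*, 10:305–313, 1962.

[8] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15:318–334, 1973.

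[9] S. W. Hadley, F. Rendl and H. Wolkowicz. A new lower bound via projection for the quadratic assignment problem. *Math. Oper. Res.*, 17:727–739, 1992.

[10] R. Kondor. A Fourier space algorithm for solving quadratic assignment problems. In *Proc. SODA*, pages 1017–1028, 2010.

[11] R. Kondor and K. Borgwardt. The skew spectrum of graphs. In *Proc. ICML*, pages 496–503, 2008.

[12] E. L. Lawler. The quadratic assignment problem. *Management Science*, 9:586–599, 1963.

[13] D. K. Maslen. The efficient computation of Fourier transforms on the symmetric group. *Math. Comp.*, 67:1121–1147, 1998.

[14] C. A. Neff and J. H. Reif. An efficient algorithm for the complex roots problem. *J. Complexity*, 12:81–115, 1996.

[15] D. Rockmore, P. Kostelec, W. Hordijk and P. F. Stadler. Fast Fourier transform for fitness landscapes. *Appl. Comput. Harmon. Anal.*, 12:57–76, 2002.

[16] D. Pachauri, M. Collins, R. Kondor and V. Singh. Incorporating domain knowledge in matching problems via harmonic analysis. In *Proc. ICML*, 2012. arXiv:1206.6429.

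[17] D. Schneider and H. Frey. Wireless node ranking via Fourier-driven maximum-likelihood estimation. arXiv:2611.17973, 2026.

[18] A. M. Vershik and A. Yu. Okounkov. A new approach to the representation theory of the symmetric groups. II. *J. Math. Sci.*, 131:5471–5494, 2005.

## Appendix A: Coordinates in Young's orthogonal representation

This appendix only converts the output of Proposition 3.1 to the format of [10]. It uses two classical facts.

* For $\mathbb S_m$, the spaces $\mathcal V$ ($m\ge2$), $\mathcal W^-$ ($m\ge3$) and $\mathcal W^+$ ($m\ge4$) are irreducible of types $(m-1,1)$, $(m-2,1,1)$ and $(m-2,2)$; see [1].
* Young's basis vector for a standard tableau $t$ is determined up to a scalar by the following property: for each $m$, it generates an irreducible $\mathbb S_m$-module whose type is the shape filled by $1,\dots,m$ in $t$. The vectors have unit length. Their signs make the matrix entry of $\tau_j=(j,j+1)$ between $t$ and $\tau_jt$ positive whenever both are standard [18].

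Put

$$h_a=e_1+\dots+e_{a-1}-(a-1)e_a,\qquad q_b=e_1+\dots+e_{b-1}-(b-3)e_b.$$

For $2\le a<b\le k$, with $b\ge4$ in the second formula, put

$$w^-_{ab}=h_ah_b^\top-h_bh_a^\top,\qquad w^+_{ab}=h_aq_b^\top+q_bh_a^\top-2\operatorname{diag}(h_a).$$

The $h_a$ are Helmert's vectors, and the $w^+_{ab}$ are the degree two part of the basis in [4]. Since $q_b$ equals $1$ on the support of $h_a$, and $\mathbf 1^\top h_a=0$ and $\mathbf 1^\top q_b=2$, we have $w^\pm_{ab}\in\mathcal W^\pm$. The squared norms are

$$\|h_a\|^2=a(a-1),\quad \|w^-_{ab}\|^2=2a(a-1)b(b-1),\quad \|w^+_{ab}\|^2=2a(a-1)(b-2)(b-3).$$

After normalization these are Young's bases, with the subscripts listing the entries of the tableau outside its first row. To check the types, note that $h_a$ is fixed by $\mathbb S_m$ for $m<a$, and lies in the copy of $\mathcal V$ on the first $m$ indices for $m\ge a$. Similarly, $w^\pm_{ab}$ lies in the copy of $\mathcal W^\pm$ on the first $m$ indices for $m\ge b$. For $m<b$ it is a nonzero image of $h_a$ under an $\mathbb S_m$-equivariant linear map, so it has the same type as $h_a$.

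To check the signs, note that tableaux related by an adjacent transposition differ by raising one subscript. The transposition fixes the vector carrying the other subscript, if there is one, and the identities

$$P_{\tau_j}h_j=\frac{h_j+(j-1)h_{j+1}}{j}\quad(j\ge2),\qquad P_{\tau_j}q_j=\frac{q_j+(j-3)q_{j+1}}{j-2}\quad(j\ge4)$$

have positive coefficients summing to one. So the required entries are positive.

Up to the normalizations above, the coordinates of $M$ are $h_a^\top Mh_b$. Those of $Z\in\mathcal W^-$ are $2h_a^\top Zh_b$, and those of $Z\in\mathcal W^+$ are $2h_a^\top Zq_b$. Prefix sums give the inner products of one vector with all the $h_a$ and $q_b$ in $O(k)$ operations. Applying this to columns and then to rows yields all coordinates of $M$, $X_\pm$ and $Y_\pm$ in $O(k^2)$ operations. ■
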